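# Conservative HS-Jacobians and convergent training of deep neural networks with degenerate or trainable convex constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Yang, Gu and Yuan proved that the HS-Jacobian is a conservative mapping for the projection onto a fixed polyhedron, and deduced that Adam converges on networks with such layers. We extend the HS-Jacobian to nonlinear convex conic constraints and prove that it is conservative whenever the constraints are feasible and definable in an o-minimal structure. No constraint qualification, nondegeneracy or strict complementarity is needed. Definability cannot be replaced by smoothness.

Under a Slater-type condition, the chain rule remains valid when the constraints are themselves trained. The loss may then fail to be locally Lipschitz, even for linear constraints, and we show that Adam can converge to a noncritical point. For subanalytic losses, we prove that Adam with power-law step sizes and a vanishing perturbation of the weights has the desired behavior. Almost surely, on bounded runs, the loss converges at an explicit rate and every cluster point is critical in the mollifier sense.

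## 1 Introduction

Many deep neural networks (DNNs) must produce outputs that obey hard constraints. Portfolio weights obey linear constraints, risk budgets and correlation matrices obey conic ones, and in optimization layers [1, 2] the constraints are learned. These constraints have the form

$$\mathcal C(w):=\{y\in\mathbb R^n\mid G(y,w)\in K\},\tag{1}$$

where $K$ is a closed convex cone and $w$ collects the constraint data. They can be enforced by the projection layer

$$\Pi(x,w):=\operatorname*{arg\,min}_{y\in\mathcal C(w)}\tfrac12\|y-x\|^2.\tag{2}$$

We call the layer *fixed* if $w$ is constant, and then write $\Pi_{\mathcal C}(x)$. We call it *trainable* if $w$ depends on the weights.

Yang, Gu and Yuan [22] treated fixed polyhedra. They showed that the HS-Jacobian of Han and Sun [14], an element of which is cheap to compute [15], is conservative in the sense of Bolte and Pauwels [5]. Combining this with [20], they obtained the convergence of Adam. They left more general constraints open. Their proof uses an exact local linearization that is special to polyhedra.

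For general constraints, the main approach is to differentiate the Karush–Kuhn–Tucker (KKT) system. The recent conic method [21] assumes nondegeneracy and strict complementarity. The nonsmooth implicit function theorems of [4, 6, 13] need a regular linearization, or take a generalized derivative of the projection or normal cone as an input. For singular systems, a least-squares solution is used as a heuristic in [1]. Nonunique multipliers are allowed in [7], but that work differentiates the optimal value rather than the solution.

A second approach is regularization. Solla and Royset [18] regularize the inner problem. Schechtman [17] showed that limits of derivatives in a definable family retain a chain rule, and we use this idea below. For non-Lipschitz objectives, Ermoliev, Norkin and Wets [12] introduced mollifier subgradients; see [19] for a recent zeroth-order method based on them. Such objectives do arise here, since Robinson [16] showed that projections onto moving polyhedra need not be Lipschitz in the data.

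In this paper we dispense with the implicit function theorem. Along any definable curve, the multipliers can be chosen definably. They are then piecewise differentiable, however degenerate the constraints are. Our contributions are as follows.

1. We define an HS-Jacobian for (1) and prove that it is conservative for every feasible definable fixed layer (Theorem 1). This contains Theorem 2 of [22].
2. We prove the chain rule for networks with trainable layers (Theorem 2). The convergence theorem of [22] then extends to these networks under its own boundedness assumptions (Corollary 1).
3. We prove last-iterate convergence rates for a perturbed Adam method without bounded gradients or Lipschitz continuity (Theorem 3).
4. We show by examples that Theorem 1 needs definability and that Corollary 1 needs bounded gradients.

Section 2 constructs the HS-Jacobian, Section 3 treats training, Section 4 gives the examples, and Section 5 discusses limitations. The theorems are proved in the appendices.

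## 2 The HS-Jacobian of the projection layer over a convex set

We fix an o-minimal structure on the real field, such as $\mathbb R_{\exp}$, and "definable" refers to it. Every layer is assumed to satisfy the following.

**Assumption 1.** The closed convex cone $K\subseteq\mathbb R^m$ and the $C^2$ mapping $G:\mathbb R^n\times\mathbb R^l\to\mathbb R^m$ are definable. For every $w$ and every $\lambda$ in the polar cone $K^\circ$, the function $\langle\lambda,G(\cdot,w)\rangle$ is convex.

This covers definable $C^2$ convex inequalities, as well as affine constraints over polyhedral, second-order, semidefinite, exponential and power cones.

### 2.1 The definition of the HS-Jacobian

Let $G_y$ and $G_w$ be the partial Jacobians of $G$. For $\mu\ge0$, consider the system

$$y-x+G_y^\top\lambda=0,\qquad \lambda=\Pi_{K^\circ}(z),\qquad z=G(y,w)+(1-\mu)\lambda .\tag{3}$$

For $\mu=0$ this is the KKT system of (2). It may have many solutions or none, and every solution has $y=\Pi(x,w)$.

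For $\mu>0$, Moreau's decomposition turns the last two equations into $\mu\lambda=\Pi_{K^\circ}(G(y,w))$. Hence (3) has exactly one solution, whose first component is

$$y_\mu(x)=\operatorname*{arg\,min}_y\ \tfrac12\|y-x\|^2+\tfrac1{2\mu}\operatorname{dist}(G(y,w),K)^2 .$$

The penalty is convex because $\operatorname{dist}(G,K)=\max\{\langle\lambda,G\rangle\mid\lambda\in K^\circ,\ \|\lambda\|\le1\}$.

Take any solution of (3) and any $V$ in the Clarke Jacobian $\partial_C\Pi_{K^\circ}(z)$. Since $\Pi_{K^\circ}$ is the nonexpansive gradient of a convex function, $V$ is symmetric and $0\preceq V\preceq I$. Set

$$\begin{gathered}H=I+\nabla^2_{yy}\langle\lambda,G\rangle,\qquad H_w=\nabla^2_{yw}\langle\lambda,G\rangle,\qquad T=VG_y,\\ S=TH^{-1}T^\top+V-(1-\mu)V^2,\end{gathered}\tag{4}$$

and, with $\dagger$ denoting the Moore–Penrose inverse,

$$J=H^{-1}-H^{-1}T^\top S^\dagger TH^{-1},\qquad J^w=-JH_w-H^{-1}T^\top S^\dagger VG_w .\tag{5}$$

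For a fixed layer, let $\mathcal J_\mu(x)$ be the set of all matrices $J$ obtained in this way. We define

$$\partial_{HS}\Pi_{\mathcal C}(x):=\Big\{\lim_k J_k\ \Big|\ J_k\in\mathcal J_{\mu_k}(x_k),\ x_k\to x,\ \mu_k\ge0,\ \mu_k\to0\Big\}.\tag{6}$$

For a trainable layer, $\partial_{HS}\Pi(x,w)$ is the set of all matrices $[J\ \ J^w]$ obtained with $\mu=0$.

### 2.2 Finding an element of the HS-Jacobian

The set (6) contains $\mathcal J_0(x)$. Thus any multiplier returned by the forward solver gives an element, and a limit is needed only where no multiplier exists.

Given an incoming gradient $c$, solve the positive semidefinite system $S\zeta=TH^{-1}c$. By Lemma 3 it is always consistent, and every solution gives
$$Jc=H^{-1}(c-T^\top\zeta).$$
The minimum-norm solution also gives $(J^w)^\top c=-H_w^\top Jc-G_w^\top V\zeta$. For affine constraints, $H=I$.

### 2.3 The connection with the polyhedral HS-Jacobian

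Let $G(y)=(Ay-a,By-b)$ and $K=\mathbb R_-^{m_1}\times\{0\}$. Choose a set $\mathcal I$ of active inequalities that contains all those with a positive multiplier. The diagonal matrix $V$ with ones on $\mathcal I$ and on the equalities, and zeros elsewhere, lies in $\partial_C\Pi_{K^\circ}(z)$. Formula (5) becomes
$$J=I-T^\top(TT^\top)^\dagger T,$$
the orthogonal projector onto $\ker A_{\mathcal I}\cap\ker B$. Hence $\mathcal J_0(x)$ contains the Jacobian of [14] and the element computed in [15, 22].

### 2.4 The conservativity of the HS-Jacobian

**Theorem 1.** *Consider a fixed layer with $\mathcal C\ne\emptyset$. The mapping $\partial_{HS}\Pi_{\mathcal C}$ is definable, and its elements are symmetric with $0\preceq J\preceq I$. It is a conservative mapping for $\Pi_{\mathcal C}$.*

The proof is in Appendix B. Every submapping with nonempty values and closed graph is then conservative too, which recovers [22, Theorem 2].

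The degenerate cases covered by the theorem can occupy open sets of inputs. For the cone $\{Y\succeq0,\ Y\ge0\}$, the multipliers are nonunique at every negative definite input. For the constraint $y_1^2\le0$, no multiplier exists unless $x_1=0$.

## 3 HS-Jacobian based backpropagation for training convexly constrained DNNs

### 3.1 The decomposition of a DNN

We minimize $\varphi=\frac1N\sum_{i=1}^N\varphi_i$ over $\theta\in\mathbb R^p$. Each $\varphi_i$ is the last node of a finite computational graph with vector-valued nodes $u_0=\theta,u_1,u_2,\dots$. Each node $u_k$ has a *nesting depth* $L_k$, with $L_0=0$, and for $k\ge1$ it is of one of two kinds.

- An *ordinary node* is a definable, locally Lipschitz function of earlier nodes. Its depth is the largest depth of its parents. Constants and fixed projection layers are ordinary nodes.
- A *trainable layer* is $u_k=\Pi(u_j,u_{j'})$ with $j,j'<k$. Its depth is $\max\{L_j,L_{j'}+1\}$.

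Only passing through constraint data raises the depth. A network with any number of trainable layers has depth one if their constraint data are computed from $\theta$ by ordinary nodes.

**Assumption 2.** Every value $w$ supplied to a trainable layer satisfies

$$\text{for each }\lambda\in K^\circ\setminus\{0\}\text{ there is }y\text{ with }\langle\lambda,G(y,w)\rangle<0.\tag{7}$$

This is a form of Slater's condition. It holds if $G(y,w)\in\operatorname{int}K$ for some $y$. For polyhedra, it holds if $B$ has full row rank and some $y$ satisfies $Ay<a$ and $By=b$. It allows linearly dependent active constraints, and it is not required of fixed layers.

### 3.2 Nonsmooth automatic differentiation

Backpropagation uses the HS-Jacobian at projection layers and the Clarke Jacobian at the other nodes. Either may be replaced by a definable submapping with nonempty values. As in [22], different rows may be taken from different elements.

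Let $\mathcal D_i:\mathbb R^p\rightrightarrows\mathbb R^p$ be the mapping whose graph is the closure of the set of pairs $(\theta,g)$ such that $g$ is a possible output of backpropagation for $\varphi_i$ at $\theta$.

**Theorem 2.** *Under Assumptions 1 and 2, $\varphi_i$ is continuous and definable, and $\mathcal D_i$ is definable with nonempty values. Moreover:*

1. *For every absolutely continuous curve $\theta(\cdot)$,*
$$\tfrac{d}{ds}\varphi_i(\theta(s))=\langle g,\dot\theta(s)\rangle\qquad\text{for all }g\in\mathcal D_i(\theta(s)),$$
*at almost every $s$ where the left side exists.*
2. *$\mathcal D_i=\{\nabla\varphi_i\}$ almost everywhere.*
3. *If $\mathcal D_i$ is locally bounded, then $\varphi_i$ is locally Lipschitz and $\mathcal D_i$ is a conservative field for it.*

The proof is in Appendix C. Local boundedness is automatic when all layers are fixed.

### 3.3 The convergence of training

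Fix a semi-algebraic $C^2$ probability density $\psi$ on $\mathbb R^p$ supported in $[-1,1]^p$, for instance a multiple of $\prod_j(1-\xi_j^2)_+^3$.

**Algorithm 1 (Adam with weight perturbation).** Choose $\theta_0,m_0,v_0\in\mathbb R^p$, parameters $\tau_1,\tau_2,\varepsilon>0$ and $\Lambda\in(0,\infty]$, and positive scaling parameters $\rho_{m,t},\rho_{v,t}$. At step $t$, draw $i_t$ uniformly and $\xi_t\sim\psi$, independently of each other and of the past. Using a fixed Borel selection of each $\mathcal D_i$, and entrywise operations, set

$$\begin{aligned}
g_t&\in\mathcal D_{i_t}(\theta_t+\delta_t\xi_t),\\
m_{t+1}&=(1-\tau_1\eta_t)m_t+\tau_1\eta_tg_t,\\
v_{t+1}&=(1-\tau_2\eta_t)v_t+\tau_2\eta_t\min\{g_t\odot g_t,\Lambda\},\\
\theta_{t+1}&=\theta_t-\eta_t\rho_{m,t+1}(\rho_{v,t+1}|v_{t+1}|+\varepsilon)^{-1/2}\odot m_{t+1}.
\end{aligned}$$

The choice $\delta_t=0$, $\Lambda=\infty$ is the method of [20, 22]. For any choice, the forward pass uses exact projections.

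**Corollary 1.** *Let Assumptions 1 and 2 hold, and let $\delta_t=0$, $\Lambda=\infty$ and $\tau_2\le4\tau_1$. Suppose that the $\mathcal D_i$ are bounded, that $\{\theta_t\}$ is almost surely bounded, and that*
$$\eta_t>0,\qquad \textstyle\sum_t\eta_t=\infty,\qquad \eta_t\log t\to0,\qquad \rho_{m,t},\rho_{v,t}\to1 .$$
*Then almost surely $\varphi(\theta_t)$ converges, and every cluster point $\bar\theta$ satisfies $0\in\operatorname{conv}\sum_i\mathcal D_i(\bar\theta)$.*

*Proof.* Corollary 1 of [20] gives this conclusion for any definable functions $\varphi_i$ with bounded definable conservative fields $\mathcal D_i$. Its hypotheses are checked for such data in [22, Appendix D], using only o-minimality and [5, Theorem 5]. Theorem 2 supplies these fields. ∎

This contains [22, Theorem 3]. For trainable constraints, however, $\mathcal D_i$ can be unbounded on bounded sets, and the conclusion can fail (Examples 2 and 3). To treat that case, let

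$$F(\theta,\delta):=\int\varphi(\theta+\delta\xi)\psi(\xi)\,d\xi,$$

and write $\nabla F$ for its gradient in $\theta$. The *mollifier subdifferential* [12] is

$$\partial_{\rm mol}\varphi(\theta):=\big\{\lim_k\nabla F(\theta^k,\delta^k)\mid\theta^k\to\theta,\ \delta^k\downarrow0\big\}.$$

The condition $0\in\partial_{\rm mol}\varphi(\theta)$ is necessary for a local minimum. If $\varphi$ is Lipschitz near $\theta$, it implies Clarke criticality, because $\nabla F$ is an average of nearby gradients.

**Theorem 3.** *Let Assumptions 1 and 2 hold, and let $\varphi$ be subanalytic. Let $L\ge1$ bound the nesting depth, and put $\alpha=2^{-L}$. If $L\ge2$, assume $\Lambda<\infty$. Take*

$$\begin{gathered}\eta_t=\eta_0(t+1)^{-\gamma},\qquad\delta_t=\delta_0(t+1)^{-\beta},\\ 1-\alpha<\gamma<1,\qquad 0<\beta\le\tfrac1{100}\min\{1-\gamma,\ \gamma+\alpha-1\},\end{gathered}\tag{8}$$

*with $\delta_0>0$ and $0<\eta_0\le1/\max\{\tau_1,\tau_2\}$. Let $\tau_2\le4\tau_1$, $v_0\ge0$ and $\rho_{m,t},\rho_{v,t}=1+O(\eta_t)$.*

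*Then, almost surely on the event that $\{\theta_t\}$ is bounded, there is a number $\varphi_*$ such that*

$$\|\nabla F(\theta_t,\delta_t)\|=O(t^{-\beta}),\qquad|\varphi(\theta_t)-\varphi_*|=O(t^{-\alpha\beta}).$$

*In particular, every cluster point $\bar\theta$ satisfies $0\in\partial_{\rm mol}\varphi(\bar\theta)$. On any bounded set of such critical points, $\varphi$ takes only finitely many values.*

The proof is in Appendix D. The estimates hold along the whole sequence. Their constants depend on the run, but their exponents involve neither the dimension nor a Łojasiewicz exponent.

The loss is subanalytic if the ordinary nodes and the mappings $G$ are subanalytic and the cones are semi-algebraic. This includes ReLU, analytic activations and softmax cross-entropy, with linear, second-order cone or semidefinite constraints.

## 4 Examples

**Example 1 (smoothness cannot replace definability).** Let $\Sigma\subset[0,1]$ be a Cantor set of positive measure. In its $k$th gap, place a smooth compactly supported function $h_k$ with a simple zero at the midpoint $s_k$ and with $\|h_k\|_{C^{k+2}}\le2^{-k}$. Put $h=\sum_{k\ge1}h_k$ and
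$$\mathcal C=\{y\in\mathbb R^2\mid y_2\ge y_1^2,\ \ y_2\ge y_1^2+h(y_1)\}.$$
Both constraints are convex and $C^\infty$, and Slater's condition holds. We show that $\Pi_{\mathcal C}$ has no conservative mapping.

The mapping $x(s,r)=(s,s^2)+r(2s,-1)$, $r>0$, is a diffeomorphism onto the region below the parabola. On the set $X=x(\Sigma\times(0,\infty))$, which has positive measure, $\Pi_{\mathcal C}(x(s,r))=(s,s^2)$. So the Jacobian of $\Pi_{\mathcal C}$ is nonzero almost everywhere on $X$.

The set $\mathcal C$ has a corner at $(s_k,s_k^2)$. Hence $x(s_k,r)$ lies in the closure of an open set on which $\Pi_{\mathcal C}$ is constant. A conservative mapping has closed graph and reduces to the Jacobian almost everywhere [5, Theorem 1]. Since the $s_k$ accumulate at every point of $\Sigma$, it would contain $0$ throughout $X$. This is a contradiction.

**Example 2 (trainable linear constraints need not be Lipschitz).** The following is in the spirit of [16]. Project $(0,1)$ onto $\{y_2\le0,\ y_2-\sigma y_1+r\le0\}$. Condition (7) holds for every $w=(\sigma,r)$. By the KKT conditions, the first coordinate of the projection is

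$$\omega(\sigma,r)=\begin{cases}0,&r\le0,\\ r/\sigma,&0<r\le\sigma^2,\\ \sigma(1+r)/(1+\sigma^2),&r>\sigma^2.\end{cases}\tag{9}$$

This function is not Lipschitz near the origin.

**Example 3 (Adam can converge to a noncritical point).** Let $N=1$, $\theta=(a,b)$ and
$$\varphi(a,b)=b+\omega(a^2/1000,\ a-b).$$
As in [22], let $V$ select all active constraints. For $\sigma\ne0$, the HS-Jacobian returns the gradient of an applicable branch of (9), using $r/\sigma$ when $0\le r\le\sigma^2$. Its $\sigma$-component is at most $2$ in absolute value when $|r|\le1$. For $\sigma=0$, this component is multiplied by $a=0$. Hence $\langle g,(1,1)\rangle\ge\frac12$ for all $g\in\mathcal D_1(\theta)$ near the origin, and the origin is not critical.

Backpropagation returns $(0,1)$ when $a<b$. It returns $(\Gamma,1-\Gamma)$ when $a=b>0$, where $\Gamma=1000/a^2$.

Run Algorithm 1 with $\delta_t=0$, $\Lambda=\infty$ and $\tau_1=\tau_2=\varepsilon=\rho_{m,t}=\rho_{v,t}=1$. Write $m=(m_a,m_b)$ and $v=(v_a,v_b)$, and start from $\theta=(1,1)$, $m=(0,1)$, $v=0$. Choose the steps as follows.

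- If $a=b$, take $\eta_t=(1-m_a)/(\Gamma-m_a)\le1/\Gamma$. This makes $m=(1,0)$ and starts a *cycle*.
- If $a<b$, take $\eta_t=\frac12(t+1)^{-1/2}$. If this would give $a>b$, shorten the step so that $a=b$.

Throughout, $m_a+m_b=1$ and $v_a\le4v_b$. So $b-a$ increases at every step that leaves $m_a>2/3$. A cycle can therefore end only with $m_a\le2/3$, and its step sizes sum to at least $1/3$.

Within a cycle, $v_a=\kappa m_a$ for a constant $\kappa$. Let $\bar a$ and $\Gamma$ be the values at its start. The new $\kappa$ is a convex combination of the previous one and $\Gamma$, with weight $\eta_t\Gamma\ge1/3$ on $\Gamma$. By induction, $\Gamma/3\le\kappa\le\Gamma$.

During the cycle, $a$ decreases by $\sum\eta_tm_a^+(\kappa m_a^++1)^{-1/2}$, where $m_a^+$ is the updated value. After the first step,
$$\eta_t\sqrt{m_a^+}\le2\Big(\sqrt{m_a}-\sqrt{m_a^+}\Big),\qquad \eta_tm_a^+\ge\tfrac12(m_a-m_a^+).$$
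So the decrease is at most $3\kappa^{-1/2}\le\bar a/2$. For a completed cycle it is at least $\frac16(2\Gamma)^{-1/2}\ge\bar a/300$. In particular, $0<a\le b\le1$ at all times.

Once the step sizes in a cycle sum to $2$, we have $m_b\ge1/2$. Since $v_b\le\Gamma^2$, each further step lowers $b$ by at least $\eta_t/(4\Gamma)$. Thus every cycle ends, with total step size $O(\Gamma)$.

It follows that $\Gamma$ grows geometrically from cycle to cycle, $\theta_t\to0$, and $\sum\eta_t=\infty$. At most two steps per cycle differ from $\frac12(t+1)^{-1/2}$, so $\sqrt t=O(\Gamma)$ at the start of each cycle. Hence $\eta_t=O(t^{-1/2})$. Every hypothesis of Corollary 1 holds except the boundedness of $\mathcal D_1$, and its conclusion fails.

## 5 Conclusion and discussion

The conservativity of the HS-Jacobian requires neither polyhedrality nor a constraint qualification. For trainable constraints the chain rule survives, although Lipschitz continuity does not, and a perturbed Adam method still converges.

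Our results assume exact forward solves, and the convergence statements concern bounded runs. Theorem 3 also needs a subanalytic loss, and a cap in the second-moment update at depth two or more. It does not assert that the iterates have a single limit, and the constant $100$ in (8) is not optimized. Example 3 uses irregular steps, so it does not decide whether the perturbation is needed for exact power-law steps.

## Appendix A. Preliminaries

### A.1 Definability

We use definable choice, $C^1$ cell decomposition, dimension theory and the monotonicity theorem [11]. By the last of these, a definable function of one variable is piecewise $C^1$ and monotone, with a number of pieces that is uniformly bounded in a definable family. This has the following consequence.

**(BV)** In a uniformly bounded definable family of functions $h$ of one variable, $\int\|\dot h\|$ is uniformly bounded.

### A.2 Conservative mappings and curve derivatives

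A *conservative mapping* for a locally Lipschitz $f$ is a locally bounded mapping $\mathcal J$ with nonempty values and closed graph that has the following property. Along every absolutely continuous curve $u$, for almost every $s$, we have $\frac d{ds}f(u(s))=J\dot u(s)$ for all $J\in\mathcal J(u(s))$.

Now let $f$ and $\mathcal J$ be definable on an open set, with no other assumption. We call $\mathcal J$ a *curve derivative* of $f$ if every definable curve $(u(s),J(s))$ in the graph of $\mathcal J$ satisfies $\frac d{ds}f(u(s))=J(s)\dot u(s)$ for all but finitely many $s$.

This property passes to definable submappings and to finite unions. By definable choice, it is also preserved by mixing rows and by the chain rule for compositions. The Clarke Jacobian of a definable locally Lipschitz mapping is definable and conservative [5]. It is therefore a curve derivative, since a definable null subset of $\mathbb R$ is finite.

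The next two lemmas are versions of known results: the first is from [5, 10] and the second from [17]. We prove them in the form we need.

**Lemma 1.** *Let $\mathcal J$ be a curve derivative of $f$. Then $\mathcal J\subseteq\{Df\}$ almost everywhere. Along any curve $u$, the identity $\frac d{ds}f(u(s))=J\dot u(s)$ holds for all $J\in\mathcal J(u(s))$, at all but countably many $s$ where both derivatives exist.*

*Proof.* We first partition the domain into finitely many $C^1$ manifolds $M$ such that $f|_M$ is $C^1$ and every $J\in\mathcal J(u)$, $u\in M$, agrees with $d(f|_M)(u)$ on the tangent space.

Start with a decomposition into cells on which $f$ is $C^1$. Parametrize a cell by a definable $C^1$ diffeomorphism $\chi$ from an open cube. For each $j$, consider the points of the cube where some $J$ satisfies $J\partial_j\chi\ne\partial_j(f\circ\chi)$. This set has empty interior: otherwise, choosing $J$ definably along a segment in direction $j$ would contradict the hypothesis. So the closure of the bad set has smaller dimension than the cell. Remove it from the cell, decompose what was removed, and repeat. The process ends by induction on dimension.

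The open pieces give the first claim. For the second, each set $\{s\mid u(s)\in M\}$ has at most countably many isolated points. At any other point of this set, take difference quotients within it. They show that $\dot u(s)$ is tangent to $M$ and that $\frac d{ds}f(u(s))=d(f|_M)\dot u(s)$. ∎

**Lemma 2.** *Let $(f_\epsilon,\mathcal J_\epsilon)_{\epsilon>0}$ be a definable family in which $\mathcal J_\epsilon$ is a curve derivative of $f_\epsilon$. Suppose that $f_\epsilon(u')\to f(u)$ as $(u',\epsilon)\to(u,0)$. Then the limits of sequences $(u_k,J_k)\in\operatorname{graph}\mathcal J_{\epsilon_k}$ with $\epsilon_k\to0$ form the graph of a curve derivative of $f$. In particular, the graph closure of a curve derivative of a continuous mapping is again one.*

*Proof.* We use the following fact twice. A definable subset of the $(\epsilon,s)$-plane that is finite over each $\epsilon$ has dimension at most one, so it is finite over all but finitely many $s$.

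Let $h(\epsilon,s)$ be a definable scalar function with a finite limit $h_0(s)$ as $\epsilon\to0$. For all but finitely many $s$, the derivative $\partial_s(h-h_0)$ exists for small $\epsilon$ and has a limit in $[-\infty,\infty]$. Suppose this limit is nonzero for infinitely many $s$. The monotonicity theorem then gives $c>0$ and a rectangle $(0,\epsilon_0)\times[s_1,s_2]$ on which the derivative is always above $c$ or always below $-c$. By the mean value theorem, this contradicts $h\to h_0$. Hence $\partial_sh\to\dot h_0$ for all but finitely many $s$.

Now let $(u(s),J(s))$ be a definable curve in the limit graph. Its distance to $\operatorname{graph}\mathcal J_\epsilon$ is definable in $\epsilon$ and has lower limit $0$, so it tends to $0$. Choose points $(u(\epsilon,s),J(\epsilon,s))\in\operatorname{graph}\mathcal J_\epsilon$ definably, converging to $(u(s),J(s))$. For all but finitely many $s$,
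$$\partial_s\big[f_\epsilon(u(\epsilon,s))\big]=J(\epsilon,s)\,\partial_su(\epsilon,s)$$
holds for all small $\epsilon$. Let $\epsilon\to0$ and apply the preceding paragraph to both derivatives. The last assertion is the case of a constant family. ∎

## Appendix B. Details of Theorem 1

### B.1 Supporting lemma

**Lemma 3.** *In (4) and (5), $\ker S\subseteq\ker T^\top$ and $0\preceq J\preceq I$. Fix $\mu\ge0$, and let $(x,w,y,\lambda,V)(s)$ be a definable curve satisfying (3) with $V\in\partial_C\Pi_{K^\circ}(z)$. Then $\dot y=J\dot x+J^w\dot w$ for all but finitely many $s$.*

*Proof.* Assumption 1 gives $H\succeq I$. Also $V-(1-\mu)V^2\succeq0$, so $S\succeq UU^\top$ with $U=TH^{-1/2}$. This proves the kernel inclusion. It follows that $\operatorname{range}T\subseteq\operatorname{range}S$ and $T^\top S^\dagger S=T^\top$.

For any $c$, the vector $\zeta=S^\dagger Uc$ satisfies
$$\langle c,U^\top\zeta\rangle=\langle\zeta,S\zeta\rangle\ge\|U^\top\zeta\|^2 .$$
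Thus $0\preceq U^\top S^\dagger U\preceq I$. Since $J=H^{-1/2}(I-U^\top S^\dagger U)H^{-1/2}$, we get $0\preceq J\preceq I$.

Outside a finite set of $s$, the curve is differentiable and $\dot\lambda=V\dot z$, because the Clarke Jacobian is a curve derivative. Differentiating (3) gives

$$H\dot y+T^\top\dot z=r:=\dot x-H_w\dot w,\qquad\dot z=G_y\dot y+G_w\dot w+(1-\mu)V\dot z.\tag{10}$$

Multiply the second equation by $V$ and eliminate $\dot y$. This gives $S\dot z=TH^{-1}r+VG_w\dot w$. Although this need not determine $\dot z$, it determines
$$T^\top\dot z=T^\top S^\dagger\big(TH^{-1}r+VG_w\dot w\big).$$
Substituting into the first equation of (10) proves the claim. ∎

### B.2 The proof of Theorem 1

The family $(y_\mu,\mathcal J_\mu)_{\mu\ge0}$, with $y_0=\Pi_{\mathcal C}$, is definable. The graph of (6) is the slice $\mu=0$ of the closure of $\{(\mu,x,J)\mid J\in\mathcal J_\mu(x)\}$. It is therefore closed and definable. The matrix bounds follow from Lemma 3. The values are nonempty by compactness, since $\mathcal J_\mu(x)\ne\emptyset$ for $\mu>0$.

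Given a definable curve in the graph of $\mathcal J_\mu$, choose definably a triple $(y,\lambda,V)$ that produces it. Lemma 3, with $\dot w=0$, shows that $\mathcal J_\mu$ is a curve derivative of $y_\mu$ for every $\mu\ge0$.

Comparing the penalized objective at $y_\mu(x)$ and at $\Pi_{\mathcal C}(x)$ gives
$$\|y_\mu(x)-x\|^2+\mu^{-1}\operatorname{dist}(G(y_\mu(x),w),K)^2\le\|\Pi_{\mathcal C}(x)-x\|^2 .$$
So $y_\mu(x)$ is bounded, and each cluster point as $\mu\to0$ is feasible and no farther from $x$ than $\Pi_{\mathcal C}(x)$. Hence $y_\mu(x)\to\Pi_{\mathcal C}(x)$. Each $y_\mu$ is a proximal mapping and thus nonexpansive, so $y_\mu(x')\to\Pi_{\mathcal C}(x)$ as $(x',\mu)\to(x,0)$.

The mapping (6) is the union of the graph closure of $\mathcal J_0$ and the limit of $\mathcal J_\mu$ as $\mu\downarrow0$. By Lemma 2 it is a curve derivative of $\Pi_{\mathcal C}$. Since $\Pi_{\mathcal C}$ is Lipschitz, its composition with an absolutely continuous curve is differentiable almost everywhere. Lemma 1 now gives conservativity. ∎

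## Appendix C. Details of Theorem 2

### C.1 Supporting lemma

The following stability property is standard.

**Lemma 4.** *The set $\mathcal W$ of all $w$ satisfying (7) is open. On $\mathbb R^n\times\mathcal W$, system (3) with $\mu=0$ is solvable, its solutions are locally bounded, and $\Pi$ is continuous.*

*Proof.* Let $\bar w\in\mathcal W$. The unit sphere of $K^\circ$ is compact. So there are finitely many points $y^j$ and $c>0$ with $\min_j\langle\lambda,G(y^j,w)\rangle\le-c\|\lambda\|$ for all $\lambda\in K^\circ$ and all $w$ near $\bar w$. In particular, $\mathcal W$ is open.

Let $(y,\lambda)$ solve (3) for some $\mu\ge0$. Then $y$ minimizes $\frac12\|\cdot-x\|^2+\langle\lambda,G(\cdot,w)\rangle$, and $\langle\lambda,G(y,w)\rangle=\mu\|\lambda\|^2\ge0$. Therefore
$$\tfrac12\|y-x\|^2+c\|\lambda\|\le\max_j\tfrac12\|y^j-x\|^2 .$$
This bound is uniform in $\mu$, so letting $\mu\downarrow0$ produces a solution with $\mu=0$. Limits of solutions are solutions, and $y$ is unique, so $\Pi$ is continuous. ∎

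### C.2 The proof of Theorem 2

By Lemma 4, each trainable layer is continuous and has a nonempty HS-Jacobian. By Lemma 3 and definable choice, this HS-Jacobian is a curve derivative. The mappings used at ordinary nodes are curve derivatives as well.

Hence $\varphi_i$ is continuous and definable, and the outputs of backpropagation form a curve derivative of it with nonempty values. By Lemma 2, so does $\mathcal D_i$. Lemma 1 gives parts 1 and 2.

On any segment, $\varphi_i$ is continuous and piecewise $C^1$, with derivative $\langle g,\dot\theta\rangle$ for $g\in\mathcal D_i(\theta)$. If $\mathcal D_i$ is locally bounded, $\varphi_i$ is therefore locally Lipschitz. Part 1 then gives part 3. ∎

## Appendix D. Details of Theorem 3

### D.1 Supporting lemmas

Put $q=1/(1-\alpha)\in(1,2]$, and let $Q\subset\mathbb R^p$ be an arbitrary compact box. The first lemma propagates through the network a differential form of the classical $\frac12$-Hölder estimate for projections onto moving sets [9].

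**Lemma 5.** *Along unit-speed segments in $Q$, the function $\varphi_i$ is absolutely continuous and $\int|\dot\varphi_i|^q$ is uniformly bounded. In particular, $\varphi_i$ is $\alpha$-Hölder on $Q$.*

*Proof.* For each trainable layer, choose a multiplier $\lambda_k(\theta)$ definably. By Lemma 4, all nodes and multipliers are bounded on $Q$. Along a segment, put $h=1+\sum_k\|\dot\lambda_k\|$. By (BV), $\int h\le C$ uniformly over segments.

Consider (10) with $\mu=0$. Since $\dot\lambda=V\dot z$,
$$\langle\dot\lambda,G_y\dot y+G_w\dot w\rangle=\langle V\dot z,(I-V)\dot z\rangle\ge0 .$$
Pairing the first equation of (10) with $\dot y$ gives $\|\dot y\|^2\le\|\dot y\|\|r\|+\|\dot\lambda\|\|G_w\dot w\|$. Thus
$$\|\dot y\|\le C\big(\|\dot x\|+\|\dot w\|+\sqrt{h\|\dot w\|}\big).$$

Ordinary nodes are Lipschitz on the compact range of their inputs. Induction over the graph gives $\|\dot u_k\|\le Ch^{1-2^{-L_k}}$ outside a finite set, and hence $|\dot\varphi_i|^q\le Ch$. A continuous piecewise $C^1$ function with integrable derivative is absolutely continuous. Hölder's inequality gives the last claim. ∎

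By Lemma 5 on a larger box and Fubini's theorem, $\nabla\varphi_i$ is the weak gradient of $\varphi_i$, and

$$\int\|\nabla\varphi_i(\theta+\delta\xi)\|^q\psi(\xi)\,d\xi\le C/\delta\qquad(\theta\in Q,\ 0<\delta\le\delta_0).\tag{11}$$

Write $F(\theta,\delta)=\delta^{-p}\int\varphi(u)\psi((u-\theta)/\delta)\,du$ and differentiate the kernel. This shows that $F$ is $C^2$ for $\delta>0$. Using the Hölder continuity of $\varphi$, we get on $Q\times(0,\delta_0]$

$$|F-\varphi|\le C\delta^\alpha,\qquad\|DF\|\le C\delta^{\alpha-1},\qquad\|D^2F\|\le C\delta^{-2},\tag{12}$$

where $D$ differentiates in $(\theta,\delta)$.

Parameter integrals of globally subanalytic functions are sums of products of globally subanalytic functions and their logarithms [8]; this result goes back to Comte, Lion and Rolin. Hence $F$, restricted to a bounded box, is definable in the o-minimal structure $\mathbb R_{\rm an,exp}$. In the rest of this appendix, "definable" refers to that structure.

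**Lemma 6.** *For small $\delta>0$ there are finitely many $C^1$ functions $c_1(\delta)<\dots<c_\nu(\delta)$ with*
$$|c_j'(\delta)|\le C\delta^{\alpha-1},\qquad\delta^{-12}\big(c_{j+1}(\delta)-c_j(\delta)\big)\to\infty\quad(\delta\to0),$$
*such that $\theta\in Q$ and $\|\nabla F(\theta,\delta)\|\le\delta^{12}$ imply $\min_j|F(\theta,\delta)-c_j(\delta)|\le C\delta^{12}$.*

*Proof.* Let $Z(\delta)$ be the set of values $F(\theta,\delta)$ at such points. For $s\in Z(\delta)$, choose definably one such point $\vartheta(s,\delta)$ with value $s$. Differentiating in $s$ gives $1\le\delta^{12}\|\partial_s\vartheta\|$ almost everywhere on $Z(\delta)$. By (BV), $Z(\delta)$ has measure $O(\delta^{12})$.

For small $\delta$, cell decomposition writes $Z(\delta)$ as a fixed number of points and intervals. Choose a definable point $c_j(\delta)$ in each. Every ratio $(c_i-c_j)/\delta^{12}$ has a limit in $[-\infty,\infty]$. Call two indices equivalent when this limit is finite, and keep one from each class. This gives the separation and approximation properties.

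Finally, $c_j(\delta)=F(\vartheta_j(\delta),\delta)$ for a bounded definable curve $\vartheta_j$ along which $\|\nabla F\|\le\delta^{12}$. Each coordinate of $\delta\vartheta_j'(\delta)$ has a limit, and boundedness of $\vartheta_j$ forces it to be zero. The chain rule and (12) now bound $c_j'$. ∎

### D.2 The proof of Theorem 3

It suffices to work on the event that all iterates lie in a fixed box $Q$. Constants in $O(\cdot)$ may depend on the run but not on time, and all indices are taken large.

Write $d_t=\nabla F(\theta_t,\delta_t)$. The *duration* of an index interval $[t,k)$ is $\sum_{j=t}^{k-1}\eta_j$. By (8), $\eta_t=O(\delta_t^{100})$ and $1/t=O(\eta_t\delta_t^{100})$. Summing the second bound shows that

$$\delta_k=\delta_t\big(1+O(\delta_t^{48})\big)\quad\text{whenever }[t,k)\text{ has duration at most }\delta_t^{-52}.\tag{13}$$

**Step 1: two probabilistic estimates.** In this step, multiply $g_t$ and $d_t$ by $\mathbf 1\{\theta_t\in Q\}$, also in the recursion for $v_t$. This changes nothing on our event. By Theorem 2 and (11), conditionally on the past, $g_t$ has mean $d_t$ and $q$th moment at most $C_0/\delta_t$.

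By (8), $q(\gamma-70\beta)-\beta\ge q(\gamma-71\beta)>1$. Hence $\sum_t(\eta_t\delta_t^{-70})^q/\delta_t<\infty$. By the von Bahr–Esseen inequality, the martingale $\sum_t\eta_t\delta_t^{-70}(g_t-d_t)$ is bounded in $L^q$, so it converges almost surely. Summation by parts gives

$$R_t:=\sum_{k\ge t}\eta_k(g_k-d_k)=O(\delta_t^{70}).\tag{14}$$

We also claim that, almost surely, for all large $t$,

$$\|v_k\|_1\le C/\delta_k\ \text{ for some }k\ge t\text{ such that }[t,k)\text{ has duration at most }1/\delta_t.\tag{15}$$

This is immediate if $\Lambda<\infty$. Otherwise $q=2$, and $\mathbb E\|v_t\|_1\le C/\delta_t$. Let $A_k$ be the event that $\|v_j\|_1>2C_0/\delta_j$ for all $t\le j\le k$. The recursion for $v$ gives
$$\mathbb E\big[\|v_{k+1}\|_1\mathbf 1_{A_{k+1}}\big]\le(1-\tau_2\eta_k/2)\,\mathbb E\big[\|v_k\|_1\mathbf 1_{A_k}\big].$$
By Markov's inequality, (15) fails at $t$ with probability $O(e^{-\tau_2/(2\delta_t)})$. These probabilities are summable, so the claim follows from the Borel–Cantelli lemma.

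The rest of the proof is deterministic.

**Step 2: an energy inequality.** Put $\hat m_t=m_t+\tau_1R_t$ and $s_t=\sqrt{v_t+\varepsilon}$. By (14),

$$\hat m_{t+1}=\hat m_t+\tau_1\eta_t\big(d_t-\hat m_t+O(\delta_t^{70})\big).\tag{16}$$

Since $d_t=O(1/\delta_t)$ and $\delta_t$ decreases, induction gives $\hat m_t=O(1/\delta_t)$. The scaling parameters are $1+O(\eta_t)$, so

$$\theta_{t+1}-\theta_t=-\eta_t\big(\hat m_t/s_{t+1}+O(\delta_t^{70})\big).\tag{17}$$

We use the usual energy for Adam [3, 20], with the corrected momentum:
$$E_t=F(\theta_t,\delta_t)+\frac1{2\tau_1}\sum_j\frac{\hat m_{t,j}^2}{s_{t,j}},\qquad P_t=\sum_j\frac{\hat m_{t,j}^2}{s_{t,j}^3}.$$
Note that $E_t=O(\delta_t^{-2})$. From (12), (16), (17) and $|\delta_{t+1}-\delta_t|=O(\delta_t/t)$,
$$\begin{aligned}
F(\theta_{t+1},\delta_{t+1})-F(\theta_t,\delta_t)&=-\eta_t\langle d_t,\hat m_t/s_{t+1}\rangle+O(\eta_t\delta_t^{69}),\\
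\hat m_{t+1,j}^2&=(1-2\tau_1\eta_t)\hat m_{t,j}^2+2\tau_1\eta_t\hat m_{t,j}d_{t,j}+O(\eta_t\delta_t^{69}).
\end{aligned}$$
The terms containing $d_t$ cancel in $E_{t+1}-E_t$. Moreover, $\tau_2\le4\tau_1$ gives $s_{t+1}^2\ge s_t^2-4\tau_1\eta_tv_t$, and so
$$\frac{1-2\tau_1\eta_t}{s_{t+1,j}}-\frac1{s_{t,j}}\le-\frac{2\tau_1\varepsilon\eta_t}{s_{t,j}^3}+O(\eta_t^2).$$
Therefore

$$E_{t+1}-E_t\le-\varepsilon\eta_tP_t+O(\eta_t\delta_t^{69}).\tag{18}$$

**Step 3: small dissipation forces small gradients.** Divide the indices into consecutive *blocks*, where a block starting at $t$ has duration between $2/\delta_t$ and $3/\delta_t$. Its *dissipation* is $\sum\eta_kP_k$, summed over the block. Write $\delta=\delta_t$.

*Claim.* Let $r\in\{1,13\}$, and suppose that a block has dissipation $O(\delta^{3r+9})$. Then:

- $\theta_k$ varies by $O(\delta^{r+2})$ over the block;
- $\hat m_k=O(\delta^r)$ for some $k$ in the block;
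- $d_k=O(\delta^r)$ for every $k$ in the block.

To prove this, note that $s_{k+1}\ge s_k/2$ and $|\hat m_{k,j}|/s_{k,j}\le(P_k|\hat m_{k,j}|)^{1/3}$. By (17) and Hölder's inequality, the path of $\theta_k$ over the block has length at most
$$C\delta^{-1/3}\Big(\sum\eta_kP_k\Big)^{1/3}\Big(\sum\eta_k\Big)^{2/3}+O(\delta^{69})=O(\delta^{r+2}).$$
By (12) and (13), $d_k$ then varies by $O(\delta^r)$ over the block.

Apply (15) from the first index at duration at least $5$ after the start of the block. This gives an index $k_*$ in the block with $v_{k_*}=O(1/\delta)$. Since $v_{k+1}\ge(1-\tau_2\eta_k)v_k$, the same bound holds on an interval of duration between $4$ and $5$ ending at $k_*$. On that interval,
$$\sum\eta_k\|\hat m_k\|^2=O(\delta^{-3/2}\delta^{3r+9})=O(\delta^{2r}).$$
So the interval contains indices $k'<k''$, separated by duration at least $1$, at which $\hat m=O(\delta^r)$. Summing (16) over $[k',k'')$ and using the Cauchy–Schwarz inequality gives $\sum\eta_kd_k=O(\delta^r)$. As $d_k$ varies by $O(\delta^r)$, the claim follows.

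**Step 4: the energy settles on one curve $c_j$.** Group the blocks into consecutive *windows*, where a window starting at $t$ has $\lceil\delta_t^{-50}\rceil$ blocks. Again write $\delta=\delta_t$. By (13), two consecutive windows have duration $O(\delta^{-51})$. Over them, the errors in (18) sum to $O(\delta^{18})$, and each $c_j(\delta_k)$ varies by $O(\delta^{48})$.

Since $E=O(\delta^{-2})$, inequality (18) bounds the dissipation of a window by $O(\delta^{-2})$. One of its blocks therefore has dissipation $O(\delta^{48})$. By the claim with $r=13$, the $n$th window contains an index $k_n$ at which $d$ and $\hat m$ are both $O(\delta^{13})$. For large $n$, Lemma 6 applies at $k_n$ and gives $j_n$ with
$$E_{k_n}=c_{j_n}(\delta_{k_n})+O(\delta^{12}).$$

By (18), $E_{k_{n+1}}\le E_{k_n}+O(\delta^{18})$. Hence $c_{j_{n+1}}(\delta)\le c_{j_n}(\delta)+O(\delta^{12})$. The separation in Lemma 6 forces $j_{n+1}\le j_n$ for large $n$, so $j_n$ is eventually a constant $j$.

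For $k_n\le t\le k_{n+1}$, inequality (18) places $E_t$ between $E_{k_{n+1}}-O(\delta^{18})$ and $E_{k_n}+O(\delta^{18})$. Consequently, for all large $t$,

$$E_t=c_j(\delta_t)+O(\delta_t^{12}).\tag{19}$$

**Step 5: conclusion.** By (18) and (19), every late block has dissipation $O(\delta^{12})$. The claim with $r=1$ gives $d_t=O(\delta_t)$ for all large $t$. This is the gradient estimate, and it implies $0\in\partial_{\rm mol}\varphi(\bar\theta)$ at every cluster point.

The claim also gives an index $k$ in each block with $\hat m_k=O(\delta)$. There, (19) yields $F(\theta_k,\delta_k)=c_j(\delta_k)+O(\delta^2)$. By Lemma 6, $c_j(\delta)=\varphi_*+O(\delta^\alpha)$ with $\varphi_*=c_j(0+)$. Every iterate of the block is within $O(\delta^3)$ of $\theta_k$. Lemma 5 and (12) now give $\varphi(\theta_t)=\varphi_*+O(\delta_t^\alpha)$.

Finally, by Lemma 2, $\partial_{\rm mol}\varphi$ is a curve derivative of $\varphi$ on every bounded open box. If its critical values there were infinite in number, they would contain an interval. Definable choice would then give a curve of critical points with $\varphi(\theta(s))=s$. Differentiating would yield $1=0$, so there are only finitely many critical values. ∎
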